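# DIFFERENTIABLE AND NOWHERE DIFFERENTIABLE DEPENDENCE OF SOLUTIONS ON A PARAMETER IN THE SCALARIZATION OF STRONGLY CONCAVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Pascoletti–Serafini scalarization of strongly concave vector maximization problems. The ordering cone is closed and convex with nonempty interior, and the feasible set is a closed bounded convex subset of a reflexive space. In every infinite-dimensional separable reflexive space of criteria, and for every such cone with a bounded base, we construct a problem whose solution is Gâteaux differentiable at no point of a nonempty open set of parameters. The objective is weakly continuous, and in Hilbert space it can be quadratic. For the cones $\{(w,t):t\ge\|Tw\|\}$, where $T$ is a positive injective operator on $\ell_2$, we find the exact condition. All strongly concave problems with scalarly upper semicontinuous objective have densely differentiable solutions if and only if $T$ is nuclear. For norm continuous objectives the condition is that $T$ is not invertible.

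2020 *Mathematics subject classification*: 90C29, 90C31, 46G05, 49J50.

## 1. Introduction

The method of Pascoletti and Serafini [13] replaces a vector optimization problem by scalar problems depending on a parameter $(p,q)$. Sterna-Karwat [15] proved that, under convexity assumptions, the maximal values are locally Lipschitz in $(p,q)$. She deduced that the solutions are Hadamard differentiable on a dense set of nearby parameters, when the space of criteria is a separable Banach space and the decision space is reflexive [15, Theorem 5.2]. To pass from values to solutions she assumed that the objective has a locally Lipschitz inverse. This is very restrictive: in finite dimensions it cannot hold if there are more variables than criteria. Other differentiability results [2, 6, 13] use smooth data and nondegeneracy conditions.

The usual hypothesis connecting solutions with values is strong concavity, and we ask whether it can replace the Lipschitz inverse. With finitely many criteria it can, by the theorems of Alexandrov and Stepanov. In Hilbert space there is reason to expect the same, since a theorem of Fabian [7] implies that the solution satisfies a pointwise Lipschitz condition on a dense set.

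We show that the answer is negative. On every infinite-dimensional separable Banach space of parameters there is a jointly convex program, strongly convex in its single real variable, whose solution is nowhere Gâteaux differentiable. The solution even fails to have a Hadamard directional derivative at any point in any nonzero direction. This gives strongly concave vector problems whose solutions are nowhere differentiable on an open set of parameters, in all infinite-dimensional separable reflexive spaces and for all closed cones with nonempty interior and a bounded base (Section 4). The objectives are weakly continuous, and quadratic in Hilbert space.

For wide cones in separable Hilbert space the answer is positive. If the cone contains a second order cone defined by a nuclear operator, the solution is Fréchet differentiable on a dense set, with no smoothness or invertibility of the objective. Among second order cones nuclearity is also necessary, if semicontinuous objectives are allowed (Section 5).

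The closest earlier work concerns second order properties of convex functions, studied by Borwein and Noll [3] and recently by Wang [16]. Matoušková and Zajíček [12] and Matoušek and Matoušková [11] showed that the points of good behaviour of a convex function can form a null set. Our examples must also exclude differentiability on the dense set given by Fabian's theorem. They do so because that set can be purely unrectifiable (Section 3). Shapiro's example [14] of a strongly convex program without a directional derivative has a Lipschitz solution, which is therefore differentiable almost everywhere.

## 2. Preliminaries

All spaces are real. Let $Y$ be a Banach space and $C\ne Y$ a closed convex cone in $Y$, with dual cone $C^*$. We fix $q_0\in\operatorname{int}C$ and write $Y=W\times\mathbf R$ with $q_0=(0,1)$, where $W$ is a closed hyperplane. The cone has a *bounded base* if some $\lambda\in Y^*$ satisfies $\lambda(y)\ge\|y\|$ on $C$.

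A *strongly concave problem* consists of a nonempty closed bounded convex subset $X$ of a reflexive space $Z$ and a mapping $f:X\to Y$ with two properties. First, $f$ is *scalarly upper semicontinuous*, that is, $\lambda\circ f$ is upper semicontinuous for every $\lambda\in C^*$. Second, there is $\kappa>0$ such that

$$f((1-t)x+tx')-(1-t)f(x)-tf(x')-\kappa t(1-t)\|x-x'\|^2q_0\in C$$

for $x,x'\in X$ and $0\le t\le1$. Another choice of $q_0$ affects only $\kappa$. We call $f$ *weakly continuous* if $\lambda\circ f$ is continuous for every $\lambda\in Y^*$.

For $(p,q)\in Y\times\operatorname{int}C$ the scalar problem is

$$P(p,q):\quad\text{maximize }t\quad\text{subject to}\quad x\in X,\ \ f(x)\in p+tq+C .$$

As in [15], its value is $m(p,q)$, and $g(p,q)=p+m(p,q)q$. Put $\varphi_q(y)=\max\{\lambda(y):\lambda\in C^*,\ \lambda(q)=1\}$. Then

$$-m(p,q)=\min_{x\in X}\varphi_q(p-f(x)).\tag{1}$$

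The minimum is attained, since the function is convex and lower semicontinuous in $x$ and $X$ is weakly compact. The function $m(\cdot,q)$ is concave and Lipschitz. We put

$$u(w)=-m((w,0),q_0),\qquad G(w)=(w,-u(w))\qquad(w\in W).$$

Thus $f(X)-C=\{(w,t):t\le-u(w)\}$ is closed and convex. By [15, Proposition 3.1 and Corollary 3.1], $m$ and $g$ are locally Lipschitz on $Y\times\operatorname{int}C$. Let $\xi(p,q)$ be the $W$-component of $g(p,q)$.

For a continuous convex function $u$ we write

$$D_u(w,w')=u(w')-u(w)-u'(w;w'-w).$$

Note that $D_u(w,w+h)\le u(w+h)+u(w-h)-2u(w)$. The function is *Lipschitz smooth* at $w$ if $u(w+h)+u(w-h)-2u(w)=O(\|h\|^2)$ as $h\to0$.

The *semiderivative*, or Hadamard directional derivative, of a mapping $\sigma$ at $w$ in the direction $d$ is

$$\lim_{t\downarrow0,\ d'\to d}t^{-1}\big(\sigma(w+td')-\sigma(w)\big).$$

Infinite limits are not admitted.

The first lemma is a form of the familiar quadratic growth estimate (compare [2]).

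**LEMMA 2.1.** *For a strongly concave problem, $P((w,0),q_0)$ has a unique solution $r(w)\in X$, and*

$$\kappa\|r(w')-r(w)\|^2\le D_u(w,w')\qquad(w,w'\in W).\tag{2}$$

*In particular $r$ is continuous.*

**PROOF.** Let $x,x'$ be solutions for $w,w'$. Testing (1) with $(1-t)x+tx'$ gives

$$u((1-t)w+tw')\le(1-t)u(w)+tu(w')-\kappa t(1-t)\|x-x'\|^2 .$$

Subtract $u(w)$, divide by $t$ and let $t\downarrow0$. The case $w=w'$ gives uniqueness. Continuity follows because $u$ is Lipschitz. ∎

**LEMMA 2.2.** *Every $P(p,q)$ has a unique solution $s(p,q)$, and it is $C$-maximal. Moreover:*

(a) *$s=r\circ\xi$, and $\xi$ is locally Lipschitz and open.*

(b) *If $u$ and $r$ are Fréchet differentiable at $\xi(p,q)$, then so is $s$ at $(p,q)$.*

(c) *Let $z^*\in Z^*$. If $z^*\circ s(\cdot,q)$ has a semiderivative at $p$ in a direction $d\notin\mathbf Rq$, then $z^*\circ r$ has a semiderivative at $\xi(p,q)$ in a nonzero direction.*

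**PROOF.** For every $q$, the function $\varphi_q$ is negative on $-\operatorname{int}C$, zero on $-\partial C$ and positive elsewhere. Hence $m(y,q)=0$ if and only if $m(y,q_0)=0$, that is, $y\in G(W)$. Consequently

$$g(p,q)=G(\xi(p,q)),\qquad \xi(G(w)+tq,q)=w\quad(w\in W,\ t\in\mathbf R).\tag{3}$$

The solutions of $P(p,q)$ are the points $x$ with $f(x)\in g(p,q)+C$. So there is exactly one, namely $r(\xi(p,q))$, and uniqueness implies maximality.

Fix $(p,q)$ and put $w=\xi(p,q)$. By (3), $w'\mapsto(G(w')-m(p,q)q,\,q)$ is a continuous right inverse of $\xi$ which takes $w$ to $(p,q)$. This proves (a).

For (b), the functional $\lambda=(u'(w),1)$ supports $f(X)-C$. Hence $\lambda\in C^*\setminus\{0\}$ and $\lambda(q)>0$. For an increment $(\Delta p,\Delta q)$ of norm $\delta$, the Lipschitz property of $m$ and $g$ gives

$$\lambda(\Delta g)=o(\delta),\qquad \Delta g=\Delta p+m(p,q)\Delta q+(\Delta m)q+O(\delta^2).$$

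Solving for $\Delta m$ shows that $m$, and therefore $\xi$ and $s$, are Fréchet differentiable at $(p,q)$.

For (c), let $\mu$ be the directional derivative of the concave function $m(\cdot,q)$ at $p$ along $d$, and let $h$ be the $W$-component of $d+\mu q$. Since $u$ is convex and Lipschitz, $G$ has semiderivatives. By (3), $G'(w;h)=d+\mu q\neq0$, so $h\ne0$. If $t\downarrow0$ and $h'\to h$, then

$$d'=t^{-1}\big(G(w+th')-G(w)\big)-\mu q\to d,$$

and $r(w+th')=s(p+td',q)$ by (3). This proves (c). ∎

We also need a standard application of Baire's theorem.

**LEMMA 2.3.** *If a continuous real function on a Banach space has finite one-sided derivatives at $p$ in all directions, then it has semiderivatives at $p$ in a dense set of directions.*

**PROOF.** Let $Q_t(d)$ be the difference quotient. For each $k$, the closed sets

$$F_{k,N}=\{d:|Q_t(d)-Q_{t'}(d)|\le1/k\ \text{ for }0<t,t'\le1/N\},\qquad N\ge1,$$

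cover the space. Hence $\bigcap_k\bigcup_N\operatorname{int}F_{k,N}$ is dense. The semiderivative exists at each direction in this set, since every $Q_{1/N}$ is continuous. ∎

If $W$ is a Hilbert space and $T$ is a bounded, positive, injective operator on $W$, the *second order cone* defined by $T$ is

$$C_T=\{(w,t)\in W\times\mathbf R:\ t\ge\|Tw\|\}.$$

The letter $T$ always denotes such an operator. It is *nuclear* if its trace is finite.

## 3. A nowhere differentiable function controlled by a convex function

In this section we construct a pair of functions which satisfies an inequality like (2).

Call a norm $\nu$ on a Banach space $W$ *rich* if there are an inner product $\langle\cdot,\cdot\rangle_0$ on $W$ with norm $\|\cdot\|_0$, $\nu$-continuous linear functionals $e_k,\ell_k$, and numbers $0<\tau_k\le1$ $(k\geq1)$ such that, for all $w,h\in W$:

(i) $\nu(w)\le\|w\|_0\le\|w\|$ and $|\langle w,h\rangle_0|\le\|w\|\,\nu(h)$;

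(ii) $\|e_k\|=1$ and $e_k(w)\to0$;

(iii) $\sum\tau_k=\infty$ and $\sum\tau_ke_k(w)^2\le\|w\|_0^2$;

(iv) the $\ell_k$ separate points and $\sum|\ell_k(w)|\le\|w\|_0$.

**LEMMA 3.1.** (a) *Every infinite-dimensional separable Banach space has a rich norm.*

(b) *If $W$ is a separable Hilbert space and $T$ is not nuclear, there is a rich norm with $\nu(w)\le\|Tw\|/\|T\|$. For $T=I$ one can take $\nu=\|\cdot\|_0=\|\cdot\|$.*

**PROOF.** (a) By the Dvoretzky–Rogers lemma [5, Lemma 1.3], every infinite-dimensional normed space contains, for each $N$, unit vectors $v_1,\dots,v_N$ with $\|\sum a_iv_i\|\le2(\sum a_i^2)^{1/2}$ for all scalars $a_i$.

Let $(w_j)$ be dense in $W$. Apply the lemma with $N=2^j$ in the annihilator of $w_1,\dots,w_j$, and give each resulting functional the weight $2^{-j-3}$. Listing these groups in order, we obtain $e_k$ and $\tau_k$ which satisfy (ii), $\sum\tau_k=\infty$ and $\sum\tau_ke_k(w)^2\le\frac12\|w\|^2$. Take unit functionals $f_k$ separating points, and put

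$$\nu(w)^2=\|w\|_0^2=\sum\tau_ke_k(w)^2+\sum2^{-k-1}f_k(w)^2,\qquad\ell_k=2^{-k-1}f_k .$$

(b) For $t>0$ let $\vartheta(t)$ be the largest integer power of $2$ not exceeding $t/\|T\|$, and put $T_0=\vartheta(T)$. This operator has an orthonormal basis of eigenvectors $e_k$, with eigenvalues $\tau_k\in(0,1]$. Since $T_0\ge T/(2\|T\|)$, we have $\sum\tau_k=\infty$. Take $\nu(w)=\|T_0w\|$, $\langle w,h\rangle_0=\langle T_0w,h\rangle$ and $\ell_k=2^{-k}\tau_ke_k$. ∎

By a *modulus* we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$.

**PROPOSITION 3.1.** *Let $\nu$ be a rich norm on a Banach space $W$, and let $\omega$ be a modulus. There are a convex $C^1$ function $U$ on $W$ and a function $\sigma:W\to[-1,1]$ such that:*

(a) *$U-104\|\cdot\|_0^2$ is Lipschitz with respect to $\nu$, and $|\sigma(w')-\sigma(w)|\le\omega(\|w'-w\|)$;*

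(b) *$\|w'-w\|_0^2+|\sigma(w')-\sigma(w)|^2\le D_U(w,w')$ for all $w,w'$;*

(c) *$\sigma$ has no semiderivative at any point in any nonzero direction.*

The function $\sigma$ is a sum of sawtooth functions, grouped in blocks. Each tooth rises slowly and falls steeply in a narrow gap. At a point near a gap, the fall produces a large difference quotient. At a point which avoids all the gaps of a block, the slow rises add up to a definite change of slope. The curvature of $U$ is concentrated around the gaps.

Making a slope oscillate on a thin set, with cut-off functions to keep it bounded, is an idea from the study of non-differentiability sets of Lipschitz functions [1, 9]. Here every point has to be treated, and (b) has to be preserved.

**PROOF.** *Step 1: the functionals.* By (iii) we can split the positive integers into consecutive finite intervals $I_1,I_2,\dots$ with

$$\sum_{k\in I_j}\tau_k=R_j^3,\qquad R_j\ge3j\,4^j .$$

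Choose a sequence $i(j)$ which takes every positive integer value infinitely often. Let $j^+$ be the first index after $j$ with $i(j^+)=i(j)$. Choose $\varepsilon_j\in\{0,1\}$ with $\varepsilon_{j^+}=1-\varepsilon_j$.

The $j$th *block* is $J_j=\{2k-1,\,2k:k\in I_j\}$. When $n$ and $j$ occur together, it is understood that $n\in J_j$. For $n\in\{2k-1,2k\}$ put

$$\phi_n=R_j^{-2}\ell_{i(j)}+(-1)^ne_k,\qquad\theta_n=\tau_k,\qquad c_n=\frac{\tau_k}{2R_j}.$$

Then $\frac12<\|\phi_n\|<2$, $c_n\le\frac1{24}$, and $\phi_n(w)\to0$ for every $w$. Also

$$\sum_{n\in J_j}c_n=R_j^2,\qquad\sum_{n\in J_j}c_n\phi_n=\ell_{i(j)},\tag{4}$$

$$\sum_n\theta_n\phi_n(w)^2=2\sum_k\tau_ke_k(w)^2+2\sum_jR_j^{-1}\ell_{i(j)}(w)^2\le3\|w\|_0^2 .\tag{5}$$

*Step 2: functions of one variable.* Numbers $\delta_n>0$ will be chosen in Step 3. Put

$$a_n=j\delta_n,\qquad\pi_n=a_n/c_n\ge24\delta_n,\qquad E_n(l)=\pi_n\mathbf Z+[-l\delta_n,l\delta_n]\quad(l=1,2,3).$$

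Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and integral $1$. Define $S_n$ by

$$S_n(0)=0,\qquad S_n'(t)=c_n-j\sum_{l\in\mathbf Z}\psi\Big(\frac{t-l\pi_n}{\delta_n}\Big).$$

This function has period $\pi_n$, and

$$|S_n|\le a_n,\qquad|S_n'-c_n|\le j\,\mathbf 1_{E_n(1)},\qquad S_n(-\delta_n)-S_n(\delta_n)\ge\tfrac12j\delta_n.\tag{6}$$

Let $\chi_n:\mathbf R\to[0,1]$ be smooth and $\pi_n$-periodic, equal to $0$ on $E_n(2)$ and to $1$ outside $E_n(3)$.

Let $U_n$ be the convex $C^1$ function given by

$$U_n(0)=0,\qquad U_n'(t)=\tfrac23jR_j\int_0^t\mathbf 1_{E_n(3)} .$$

The mean of $U_n''$ over a period is $4jR_j\delta_n/\pi_n=2\theta_n$. Hence $V_n(t)=U_n(t)-\theta_nt^2$ satisfies $|V_n'|\le2\theta_n\pi_n$.

*Step 3: definition of $\sigma$ and $U$.* Define functions on $W$ by

$$\Pi_n=\prod_{l\in J_j,\ l<n}\chi_l\circ\phi_l,\qquad\beta_j=R_j^{-2}\sum_{n\in J_j}c_n\Pi_n,$$

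$$B_j=\sum_{j'<j,\ i(j')=i(j)}A_{j'}\beta_{j'},\qquad A_j=\varepsilon_j-B_j,\qquad\alpha_n=A_j\Pi_n .$$

Empty products are $1$ and empty sums are $0$. By (4), $0\le\beta_j\le1$. Since $B_{j^+}=(1-\beta_j)B_j+\beta_j\varepsilon_j$, induction gives $0\le B_j\le1$. So $|A_j|\le1$ and $|\alpha_n|\le1$. Moreover $A_{j^+}=\varepsilon_{j^+}-\varepsilon_j+(1-\beta_j)A_j$, whence

$$|A_j|+|A_{j^+}|\ge1\quad\text{everywhere.}\tag{7}$$

Put $\sigma_0=0$ and $\sigma_n=\sigma_{n-1}+\alpha_n\cdot(S_n\circ\phi_n)$. The functions $\alpha_n$ and $\sigma_{n-1}$ are determined before $\delta_n$ is chosen. They are polynomials in smooth periodic functions of finitely many $\|\cdot\|_0$-continuous functionals. So there is $K_n\ge1$, independent of $\delta_n$, such that $\alpha_n$ is $K_n$-Lipschitz for $\|\cdot\|_0$ and $\|\sigma_{n-1}''\|\le K_n$ everywhere. Choose $\delta_n$ so small that

$$K_na_n\le2^{-n},\qquad a_n\le\tfrac14\delta_{n-1}\quad(\text{if }n>1),\tag{8}$$

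$$2\theta_n\pi_n|\phi_n(w)|\le2^{-n}\nu(w),\qquad\min(3jt,2a_n)\le2^{-n}\omega(t)\qquad(w\in W,\ t>0).\tag{9}$$

The last requirement can be met because $\omega(t)/t\to\infty$ as $t\downarrow0$.

By (8), $\sigma=\lim\sigma_n$ exists, $|\sigma|\le1$, and

$$|\sigma-\sigma_n|\le\tfrac13\delta_n,\qquad|\sigma-\sigma_{n-1}|\le2a_n.\tag{10}$$

The $n$th summand is bounded by $a_n$ and has Lipschitz constant at most $K_na_n+2j\le3j$. So (9) gives the estimate for $\sigma$ in (a).

By (9), the function $\sum V_n\circ\phi_n$ is $C^1$ and is $1$-Lipschitz for $\nu$. Put

$$U_0=4\|\cdot\|_0^2+\sum_{n\ge1}V_n\circ\phi_n=\Big(4\|\cdot\|_0^2-\sum_{n\ge1}\theta_n\phi_n^2\Big)+\sum_{n\ge1}U_n\circ\phi_n,\qquad U=26U_0 .$$

By (5), the quadratic form in parentheses is at least $\|\cdot\|_0^2$. Hence $U$ is convex, and (a) is proved.

*Step 4: proof of* (b). Fix $w,w'$ and put $h=w'-w$, $D=D_{U_0}(w,w')$. Let $\Delta_n$ be the closed interval with ends $\phi_n(w)$ and $\phi_n(w')$, and let $\mu_n$ be the measure of $\Delta_n\cap E_n(3)$. The contribution of $U_n\circ\phi_n$ to $D$ is

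$$\int_{\Delta_n}|\phi_n(w')-t|\,U_n''(t)\,dt\ \ge\ \tfrac13jR_j\mu_n^2\ \ge\ 4^jj^2\mu_n^2 .$$

All contributions are nonnegative, so

$$\|h\|_0\le\sqrt D,\qquad j\mu_n\le2^{-j}\sqrt D.\tag{11}$$

Call $n$ *active* if $\Delta_n$ meets $E_n(1)$. Call it *long* if it is active and $\Delta_n\not\subseteq E_n(2)$. Let $N$ be any index such that no $n<N$ is long. We claim that

$$|\sigma_N(w')-\sigma_N(w)|\le4\sqrt D.\tag{12}$$

Write this increment as $\Sigma_1+\Sigma_2+\Sigma_3$, where

$$\begin{aligned}
\Sigma_1&=\sum_{n\le N}\big(\alpha_n(w')-\alpha_n(w)\big)S_n(\phi_n(w')),\\
\Sigma_2&=\sum_{n\le N}\alpha_n(w)\big[S_n(\phi_n(w'))-S_n(\phi_n(w))-c_n\phi_n(h)\big],\\
\Sigma_3&=\sum_{n\le N}\alpha_n(w)\,c_n\phi_n(h).
\end{aligned}$$

By (6) and (8), $|\Sigma_1|\le\|h\|_0$.

By (6), the bracket in $\Sigma_2$ vanishes unless $n$ is active, and its absolute value is at most $j\mu_n$. If $n<N$ is active, then $\phi_n(w)\in E_n(2)$, so $\alpha_l(w)=0$ for all later $l$ in the same block. Thus each block contributes at most one nonzero term. By (11), $|\Sigma_2|\le\sqrt D$.

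In $\Sigma_3$ we separate the two parts of $\phi_n$. Fix $i$, and let $j$ be the last block with $i(j)=i$ which begins at or before $N$. The coefficient of $\ell_i(h)$ is $B_j(w)+\beta A_j(w)$ for some $\beta\in[0,1]$, or $0$ if there is no such block. It therefore lies in $[0,1]$. By (iv), these terms contribute at most $\|h\|_0$.

Within the $j$th block, each partial sum of the numbers $(-1)^nc_ne_k(h)$ is either $0$ or a single term. By (iii), it is at most $\|h\|_0/R_j$ in absolute value. The factors $\Pi_n(w)$ are nonincreasing along the block and lie in $[0,1]$. Summation by parts shows that the terms involving the $e_k$ contribute at most $\sum_j\|h\|_0/R_j\le\|h\|_0$. Hence $|\Sigma_3|\le2\|h\|_0$, and (12) follows.

If no index is long, let $N\to\infty$ in (12). Otherwise let $N$ be the first long index. Then $\delta_N\le\mu_N\le\sqrt D$, so by (10) the increment of $\sigma-\sigma_N$ is at most $\sqrt D$. In both cases $|\sigma(w')-\sigma(w)|\le5\sqrt D$. Together with (11), this gives (b).

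*Step 5: proof of* (c). Suppose that $\sigma$ has semiderivative $L$ at $w$ in a direction $d\ne0$. Choose $\rho\in(0,1)$ such that

$$|\sigma(w+td')-\sigma(w)-tL|\le t\qquad(0<t\le\rho,\ \|d'-d\|\le\rho).\tag{13}$$

Put $t_n=2^{-n/2}/K_n$. Taylor's formula for $\sigma_{n-1}$, with (8) and (10), gives

$$\big|t_n^{-1}\big(\sigma(w+t_nd')-\sigma(w)\big)-\sigma_{n-1}'(w)d'\big|\le2^{-n/2}(\|d'\|^2+4).$$

Applying this to $d'=d$, and then to all $d'$ in the ball in (13), we obtain

$$\sigma_n'(w)d\to L,\qquad\sup_n\|\sigma_n'(w)\|<\infty.\tag{14}$$

Choose $i$ with $\ell_i(d)\ne0$. By (7), there are infinitely many $j$ with $i(j)=i$ and $|A_j(w)|\ge\frac12$. We show that each of the following two cases occurs for only finitely many of them, which is a contradiction.

*Case 1: $\phi_n(w)\notin E_n(3)$ for all $n\in J_j$.* Then $\alpha_n(w)=A_j(w)$ and $S_n'(\phi_n(w))=c_n$ throughout the block. By (4) and (8), the derivative of $\sum_{n\in J_j}\alpha_n\cdot(S_n\circ\phi_n)$ at $w$ along $d$ differs from $A_j(w)\ell_i(d)$ by at most $\|d\|\sum_{n\in J_j}2^{-n}$. By (14), this derivative tends to $0$ as $j\to\infty$. Since $|A_j(w)\ell_i(d)|\ge\frac12|\ell_i(d)|$, the case is impossible for large $j$.

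*Case 2: there is a first $n\in J_j$ with $\phi_n(w)\in E_n(3)$.* Then $\alpha_n(w)=A_j(w)$. Take $l\in\mathbf Z$ with $|\phi_n(w)-l\pi_n|\le3\delta_n$, and $v\in W$ with $\phi_n(v)=1$ and $\|v\|\le2$. Put $t=16\delta_n/\rho$, and choose numbers $\eta_\pm$ so that

$$y_\pm=w+td+\eta_\pm v\quad\text{satisfy}\quad\phi_n(y_\pm)=l\pi_n\pm\delta_n .$$

We have $|\eta_\pm|\le4\delta_n+t|\phi_n(d)|$. Hence $\|\eta_\pm v\|/t\le\frac12\rho+2|\phi_n(d)|\le\rho$ when $j$ is large. So (13) applies, and

$$\|y_\pm-w\|=O(\delta_n),\qquad\sigma(y_-)-\sigma(y_+)=O(\delta_n).$$

Here and below the constants are independent of $j$.

By (14) and $K_n\delta_n\le1$, we have $\sigma_{n-1}(y_\pm)-\sigma_{n-1}(w)=O(\delta_n)$. By (10), $\sigma-\sigma_n=O(\delta_n)$. By (8), $(\alpha_n(y_\pm)-\alpha_n(w))S_n(\pm\delta_n)=O(\delta_n)$. Therefore

$$A_j(w)\big(S_n(-\delta_n)-S_n(\delta_n)\big)=O(\delta_n).$$

By (6), the left side is at least $\frac14j\delta_n$ in absolute value. So this case, too, is impossible for large $j$. ∎

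**COROLLARY 3.1.** *On every infinite-dimensional separable Banach space $W$ there is a convex $C^1$ function $U$ with the following property. For every Lipschitz curve $y:[0,1]\to W$, the set of $t$ such that $y'(t)$ exists, $y'(t)\ne0$, and $U$ is Lipschitz smooth at $y(t)$ has measure zero.*

**PROOF.** Take $U,\sigma$ from Lemma 3.1(a) and Proposition 3.1. The Lipschitz smooth points are covered by the closed sets

$$F_M=\{w:D_U(w,w+h)\le M\|h\|^2\text{ for }\|h\|\le1/M\},\qquad M\ge1.$$

By (b), $\sigma\circ y$ is pointwise Lipschitz at every point of $y^{-1}(F_M)$. By Stepanov's theorem it is differentiable at almost every such point.

Let $t_0$ be a point of differentiability which is also a density point of $y^{-1}(F_M)$, and suppose that $d=y'(t_0)$ exists. For $t\downarrow0$ choose $t'=t+o(t)$ with $y(t_0+t')\in F_M$. If $d'\to d$, then (b) gives

$$\sigma(y(t_0)+td')=\sigma(y(t_0+t'))+o(t).$$

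So $\sigma$ has a semiderivative at $y(t_0)$ along $d$, and $d=0$ by (c). ∎

## 4. Nowhere differentiable dependence of solutions on the parameter $(p,q)$

We now realize $\sigma$ as a solution, by the usual device of taking a supremum of minorants. With $U$ and $\sigma$ as in Proposition 3.1, define on $W\times\mathbf R$

$$F(w,z)=\sup_{v\in W}\Big\{U(v)+U'(v)(w-v)+\|w-v\|_0^2+(z-\sigma(v))^2\Big\}.$$

**LEMMA 4.1.** *The function $F(w,z)-\|w\|_0^2-z^2$ is convex, and*

$$F(w,z)\ge U(w)+(z-\sigma(w))^2,\qquad F(w,\sigma(w))=U(w).\tag{15}$$

*With respect to the norm $\|w\|_0+|z|$, the function $F$ is Lipschitz on bounded sets.*

**PROOF.** After subtraction of $\|w\|_0^2+z^2$, the expression in braces is affine in $(w,z)$. The choice $v=w$ gives the inequality in (15). By Proposition 3.1(b), the expression is at most

$$U(w)-(\sigma(w)-\sigma(v))^2+(z-\sigma(v))^2 .$$

This gives the equality in (15), and also $F(w,z)\le U(w)+(|z|+1)^2$. By Proposition 3.1(a), the convex function $F$ is bounded on all sets which are bounded in the stated norm. It is therefore Lipschitz on them. ∎

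Combining this with Lemmas 2.3 and 3.1, we obtain a result on convex programs in one variable.

**THEOREM 4.1.** *Let $W$ be an infinite-dimensional separable Banach space and $\omega$ a modulus. There is a continuous convex function $F_0$ on $W\times\mathbf R$ such that*

$$\sigma(w)=\operatorname*{argmin}_{z\in\mathbf R}\ \big(F_0(w,z)+z^2\big)$$

*has modulus of continuity $\omega$ and has no semiderivative at any point in any nonzero direction. In particular, $\sigma$ is nowhere Gâteaux differentiable.*

We return to vector problems.

**THEOREM 4.2.** *Let $Y$ be infinite-dimensional, separable and reflexive, let $C\ne Y$ be a closed convex cone with nonempty interior, and let $\omega$ be a modulus. Assume one of the following:*

(A) *$C$ has a bounded base;*

(B) *$Y=W\times\mathbf R$ with $W$ a Hilbert space, and $C=C_T$ with $T$ not nuclear.*

*Then there are a strongly concave problem, with $Z$ a Hilbert space and $f$ weakly continuous, a nonempty open set $\Omega\subseteq Y\times\operatorname{int}C$, and $z^*\in Z^*$ with these properties.*

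(a) *For $(p,q)\in\Omega$, the function $z^*\circ s(\cdot,q)$ has no semiderivative at $p$ in any direction outside $\mathbf Rq$. The solution $s$ is Gâteaux differentiable at no point of $\Omega$.*

(b) *For some constant $K$, $\ \|x-x'\|\le K\omega(\|f(x)-f(x')\|)$ for all $x,x'\in s(\Omega)$.*

*If* (A) *holds and $Y$ is a Hilbert space, $f$ can be taken to be a continuous polynomial of degree two.*

**PROOF.** In case (A), let $W$ be the kernel of the functional defining the base. In both cases Lemma 3.1 gives a rich norm $\nu$ on $W$ and $c>0$ with

$$C\subseteq\{(w,t):t\ge c\,\nu(w)\}.$$

Apply Proposition 3.1 with the modulus $\omega(t/K_0)$, where $K_0$ is the norm of the projection of $Y$ onto $W$. Let $B_W$ be the closed unit ball of $W$. By (i) and Proposition 3.1(a), $U$ is Lipschitz on $B_W$ with respect to $\nu$. Choose $\epsilon>0$ so that $\epsilon U$ has Lipschitz constant at most $c/2$ there.

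Let $W_0$ be the completion of $(W,\|\cdot\|_0)$, and put

$$Z=W_0\times\mathbf R,\qquad X=B_W\times[-1,1],\qquad f(w,z)=(w,-\epsilon F(w,z)).$$

The ball $B_W$ is weakly compact in $W$. So it is closed in $W_0$, and the weak topologies of $W$ and $W_0$ agree on it. By Lemma 4.1, $f$ is weakly continuous and the problem is strongly concave, with $\kappa=\epsilon$.

Let $v\in B_W$ and $y=(v,-\epsilon U(v))$. By (15), $f(v,\sigma(v))=y$. If $(w,z)\in X$ and $f(w,z)\in y+C$, then

$$c\,\nu(w-v)\le\epsilon U(v)-\epsilon F(w,z)\le\tfrac c2\,\nu(w-v)-\epsilon(z-\sigma(w))^2 .$$

Hence $(w,z)=(v,\sigma(v))$. It follows that $m(y,q_0)=0$, and so

$$u(v)=\epsilon U(v),\qquad r(v)=(v,\sigma(v))\qquad(v\in B_W).$$

Put $\Omega=\{(p,q):\|\xi(p,q)\|<1\}$ and $z^*(w,z)=z$. Assertion (a) follows from Proposition 3.1(c) and Lemmas 2.2(c) and 2.3. Assertion (b) follows from Proposition 3.1(a), since $v$ is the $W$-component of $f(r(v))$ and $t/\omega(t)$ is bounded on bounded intervals.

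Finally, suppose that (A) holds and $Y$ is a Hilbert space. We may then take $\nu=\|\cdot\|_0=\|\cdot\|$. For a large constant $a$, the function

$$H(x)=\big(2F(x)-\|x\|^2+2a\big)^{1/2}$$

is positive and $1$-Lipschitz on $X$. The function $H^2-\|\cdot\|^2$ is convex. So for $x_t=(1-t)x_0+tx_1$,

$$H(x_t)^2\le\big((1-t)H(x_0)+tH(x_1)\big)^2+t(1-t)\big[(H(x_0)-H(x_1))^2-\|x_0-x_1\|^2\big].$$

The last bracket is nonpositive, so $H$ is convex. In $Z\times\mathbf R$ put

$$\tilde X=\{(x,\zeta):x\in X,\ H(x)\le\zeta\le\sup\nolimits_XH\},\qquad\tilde f(x,\zeta)=\Big(w,\ \epsilon a-\tfrac\epsilon2(\|x\|^2+\zeta^2)\Big),$$

where $x=(w,z)$. This is a strongly concave problem with a quadratic objective. We have $\tilde f(x,H(x))=f(x)$, and increasing $\zeta$ subtracts a positive multiple of $q_0$ from $\tilde f$. So the new problem has the same function $m$, and its solution is $(s,H\circ s)$. Both assertions persist. ∎

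In the last example the solution $r(w)$, for $w\in B_W$, is the point of least norm in a two-dimensional section of a convex set. The sections are parallel and are indexed by $w$.

The proof of [15, Theorem 5.2] uses the Lipschitz property of $f^{-1}$ only on maximal values. By (b), that property cannot be weakened to any modulus $\omega$, even for strongly concave problems.

## 5. Differentiable dependence of solutions on the parameter $(p,q)$

In this section $W$ is a separable Hilbert space and $Y=W\times\mathbf R$. If $C\supseteq C_T$, then subtracting $(w-w',\|T(w-w')\|)\in C$ from $G(w)$ gives a point of $f(X)-C$. Hence

$$|u(w)-u(w')|\le\|T(w-w')\|\qquad(w,w'\in W).\tag{16}$$

We use two known results. A locally Lipschitz mapping from an open subset of a separable Banach space into a reflexive space is Hadamard differentiable on a dense set, and almost everywhere if the domain is finite-dimensional [10]. A Lipschitz mapping from a subset of $\mathbf R^n$ into a Banach space has a Lipschitz extension to $\mathbf R^n$ [8].

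Suppose first that $T$ is nuclear. Take an orthonormal basis of eigenvectors, with eigenvalues $\tau_k>0$, and write $w_k$ for the coordinates of $w$. Let $W_n$ be the span of the first $n$ basis vectors and $P_n$ the orthogonal projection onto it. Let $\gamma$ be the centred Gaussian measure with covariance $T$. It is positive on nonempty open sets. Choose $b_k\in(0,1]$ with $b_k\to0$ and $\sum\tau_kb_k^{-2}<\infty$, and put

$$\langle w,h\rangle_b=\sum b_kw_kh_k,\qquad\|h\|_b^2=\langle h,h\rangle_b .$$

The next lemma uses the contact set argument of Alexandrov and Jensen (see [4, Lemma A.3]). Condition (16) makes the estimate independent of the dimension.

**LEMMA 5.1.** *Let $T$ be nuclear and let $u$ be a convex function satisfying* (16)*. Then the closed sets*

$$L_M=\{w:\ u(w+h)+u(w-h)-2u(w)\le M\|h\|_b^2\ \text{ for all }h\in W\}$$

*satisfy $\gamma(L_M)\to1$ as $M\to\infty$.*

**PROOF.** Put $N(w)=(\sum b_k^{-2}w_k^2)^{1/2}$. For small $a>0$,

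$$\int e^{aN^2}d\gamma=\prod(1-2a\tau_kb_k^{-2})^{-1/2}<\infty .$$

By dominated convergence, $\eta_M=\int(e^{N/M}-1)\,d\gamma\to0$.

Fix $n$ and $M$. For each $y\in W_n$, the function $u-\frac M2\|\cdot-y\|_b^2$ attains its maximum on $W_n$. Let $\Gamma_n$ be the set of all maximizers as $y$ varies. If $w$ corresponds to $y$ and $v=w-y$, then

$$M\langle v,h\rangle_b\le u(w+h)-u(w)\le M\langle v,h\rangle_b+\tfrac M2\|h\|_b^2\qquad(h\in W_n).\tag{17}$$

The upper bound expresses maximality. It forces $M\langle v,\cdot\rangle_b$ to be the only subgradient of $u|_{W_n}$ at $w$, which gives the lower bound. Thus $y=\Phi(w)$ is determined by $w$, and $\Phi$ maps $\Gamma_n$ onto $W_n$. By (16) the vectors $v$ are bounded, so $\Gamma_n$ is closed.

Let $w',y',v'$ be another such triple. At the point $w+v'-v$, compare the lower bound (17) based at $w'$ with the upper bound based at $w$. This gives

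$$u(w')-u(w)+M\langle v',w-w'\rangle_b\le-\tfrac M2\|v-v'\|_b^2 .$$

Adding the symmetric inequality, we get $\|v-v'\|_b^2\le\langle v-v',w-w'\rangle_b$. Hence $\|y-y'\|_b\le\|w-w'\|_b$. So $\Phi$ does not increase Lebesgue measure.

Let $\varrho$ be the density of the image $\gamma_n$ of $\gamma$ under $P_n$. Let $h\in W_n$ have coordinates $w_k/(b_k\tau_k)$. By (17) and (16),

$$\log\frac{\varrho(y)}{\varrho(w)}\le\sum_{k\le n}\frac{w_kv_k}{\tau_k}=\langle v,h\rangle_b\le\frac{\|Th\|}M=\frac{N(w)}M .$$

Consequently

$$1=\int_{W_n}\varrho\le\int_{\Gamma_n}\varrho\circ\Phi\le\int_{\Gamma_n}e^{N/M}d\gamma_n\le\gamma_n(\Gamma_n)+\eta_M .$$

So the set of $w$ such that $P_nw\in\Gamma_n$ for infinitely many $n$ has measure at least $1-\eta_M$. By (17) and continuity of $u$, this set is contained in $L_M$. ∎

**THEOREM 5.1.** *Let $W$ be a separable Hilbert space and let $T$ be nuclear. Let $C\ne Y$ be any closed convex cone containing $C_T$. For every strongly concave problem, $r$ is Fréchet differentiable $\gamma$-almost everywhere, and $s$ is Fréchet differentiable on a dense subset of $Y\times\operatorname{int}C$.*

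**PROOF.** Fix $M$ and put $K=(M/\kappa)^{1/2}$. The function $u$ is Fréchet differentiable at every point of $L_M$. By (2),

$$\|r(w+h)-r(w)\|\le K\|h\|_b\qquad(w\in L_M,\ h\in W).\tag{18}$$

Consider a coset of $W_n$. The restriction of $r$ to its intersection with $L_M$ is Lipschitz. It has a Lipschitz extension to the coset, which is differentiable almost everywhere. At a density point of the intersection, (18) shows that $r$ and the extension agree to first order along the coset.

The measure $\gamma$ is the product of $\gamma_n$ and a measure on $W_n^\perp$. By Fubini's theorem, $\gamma$-almost every $w\in L_M$ therefore satisfies the following two Borel conditions for every $n$: the point $w$ is a density point of $L_M\cap(w+W_n)$, and $r|_{w+W_n}$ is differentiable at $w$.

Fix such a point $w$. The derivatives along the spaces $W_n$ are consistent. By (18) they extend to an operator $\Lambda:W\to Z$ with $\|\Lambda h\|\le K\|h\|_b$.

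Fix $n$ and let $h\to0$ in $W$. By density, there is $h'\in W_n$ with $w+h'\in L_M$ and $\|h'-P_nh\|=o(\|h\|)$. Using (18) at $w+h'$, we obtain

$$\begin{aligned}
\|r(w+h)-r(w)-\Lambda h\|&\le2K\|h-h'\|_b+\|r(w+h')-r(w)-\Lambda h'\|\\
&\le\Big(2K\sup_{k>n}\sqrt{b_k}+o(1)\Big)\|h\| .
\end{aligned}$$

Since $n$ is arbitrary, $\Lambda$ is the Fréchet derivative of $r$ at $w$.

By Lemma 5.1, $u$ and $r$ are both Fréchet differentiable on a set of full measure, which is dense. Its preimage under the open mapping $\xi$ is dense, and Lemma 2.2(b) completes the proof. ∎

For the cones $C_T$ themselves, norm continuity of $f$ gives a further positive result.

**PROPOSITION 5.1.** *Let $C=C_T$, where $T$ is not invertible. For every strongly concave problem with norm continuous $f$, the solution $s$ is locally Lipschitz on a dense open subset of $Y\times\operatorname{int}C$. Hence it is Hadamard differentiable on a dense set.*

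**PROOF.** Write $f=(f_1,f_2)\in W\times\mathbf R$. Formula (1) becomes

$$u(w)=\min_{x\in X}\big(\|T(w-f_1(x))\|-f_2(x)\big).$$

The set $O=\{w:f_1(r(w))\ne w\}$ is open. To see that it is dense, let $w\notin O$ and $\delta>0$. Choose $h_n$ with $\|h_n\|=\delta$ and $Th_n\to0$. By (2) and (16), $r(w+h_n)\to r(w)$. So $f_1(r(w+h_n))\to w$, and $w+h_n\in O$ for large $n$.

On $O$, the vector $a=T(w-f_1(r(w)))$ is nonzero and depends continuously on $w$. Testing $u(w\pm h)$ with $x=r(w)$ and using (2), we get

$$\kappa\|r(w+h)-r(w)\|^2\le\|a+Th\|+\|a-Th\|-2\|a\|\le\|Th\|^2/\|a\| .$$

Thus $r$ is locally Lipschitz on $O$. Now apply Lemma 2.2(a) and [10]. ∎

We can now settle the question for all second order cones.

**THEOREM 5.2.** *Let $W$ be an infinite-dimensional separable Hilbert space, let $T$ be a bounded positive injective operator on $W$, and order $Y=W\times\mathbf R$ by $C_T$.*

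(a) *The solution of every strongly concave problem is Gâteaux differentiable on a dense subset of $Y\times\operatorname{int}C_T$ if and only if $T$ is nuclear. In that case it is densely Fréchet differentiable.*

(b) *The solution of every strongly concave problem with norm continuous objective is Gâteaux differentiable on a dense subset of $Y\times\operatorname{int}C_T$ if and only if $T$ is not invertible. In that case it is densely Hadamard differentiable.*

**PROOF.** Part (a) follows from Theorem 5.1 and case (B) of Theorem 4.2. Sufficiency in (b) is Proposition 5.1. If $T$ is invertible, then $C_T$ has a bounded base, and Theorem 4.2 gives a counterexample with a continuous quadratic objective. ∎

## 6. Conclusions

Whether strong concavity can replace the Lipschitz inverse of [15] depends on the ordering cone. It can for cones in separable Hilbert space which contain a nuclear second order cone. It cannot for the circular cone in infinite-dimensional Hilbert space, even when the objective is quadratic.

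In that example the solution still satisfies a pointwise Lipschitz condition on a dense set, by (2) and Fabian's theorem. It is differentiable at no point of $\Omega$, including any points where the marginal function is twice differentiable. So second order results on convex functions cannot by themselves give differentiable dependence of solutions.

We have not characterized the cones with densely differentiable solutions outside the second order family. Also, Theorem 4.1 holds in every infinite-dimensional separable Banach space, but our passage to vector problems uses reflexivity to make the feasible set closed. Theorem 4.2 for nonreflexive spaces of criteria is left open.
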